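# Tests for the existence of a mode in quantum homodyne tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum homodyne tomography is a bivariate random coefficients model in which the Wigner function replaces the density of the coefficients. Multiscale tests for this model control the signs of averaged directional derivatives. In the plane, such signs do not imply that a mode exists, because a thin ridge can lead away from an apparent peak. We ask how high a hill must be before a local maximum can be certified. We construct a test that keeps its level for all quantum states and all sample sizes. If the observations have a finite moment of order $s$, it detects hills of height $n^{-\kappa(s)}$ up to a logarithmic factor, where
$$\kappa(s)=\min\Big\{\frac{2s}{3s+5},\ \frac{2s+1}{4s+8}\Big\}.$$
The test does not use $s$, and the exponent is minimax optimal for every $s>0$. It is strictly larger than the minimax exponent $s/(2s+3)$ for estimating a single value of the Wigner function. For states of bounded energy, the two exponents are $5/16$ and $2/7$.

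**Keywords:** mode detection; multiscale statistics; Radon transform; Wigner function; minimax testing; unpredictable paths.

## 1 Introduction

In quantum homodyne tomography, one records $n$ i.i.d. pairs $(Y_i,\Phi_i)$, where $\Phi_i$ is uniform on $[0,\pi]$ and, formally,
$$Y_i=Q_i\cos\Phi_i+P_i\sin\Phi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The unknown is a state $\rho$, that is, a positive operator of trace one on $L^2(\mathbb R)$. Its Wigner function $W_\rho$ acts as the density of $(Q_i,P_i)$, although it can be negative. Dunker, Eckle, Proksch and Schmidt-Hieber (2019) treat (1.1) as a random coefficients model and search for modes with a multiscale test. Their motivation is that large features should be easier to find than function values.

Their error control concerns the signs of locally averaged derivatives, and a ring of significant decreases is read as evidence for a mode. On the line, an increase followed by a decrease forces a local maximum. In the plane, the function may keep rising along a ridge that is too thin to affect the averages. We therefore take "there is no mode" itself as the null hypothesis. Is a large mode then still easier to find than a function value?

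For ordinary densities in a Hölder ball it is not (Remark 4.3). For Wigner functions we show that it is, by a power of $n$, and we determine this power. Positivity of $\rho$ ties oscillations of $W_\rho$ on scale $h$ to observations of size $1/h$. A ridge must therefore be paid for with tail probability. An irregular ridge is hard to see but expensive, whereas a straight ridge is cheap but easier to see. Irregular ridges determine the rate for $s>1$, and straight ones for $s<1$.

The statistical theory of Wigner functions has concentrated on estimation over classes of infinitely differentiable functions. Pointwise results are due to Guţă and Artiles (2007) and Butucea et al. (2007), and sup-norm results to Lounici et al. (2018). Aubry et al. (2009) derive smoothness of $W_\rho$ from decay of the density matrix. The link between fine structure and phase space extent is familiar in physics (Zurek, 2001). Carpentier et al. (2019) use positivity to build adaptive confidence sets for finite-dimensional states.

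For univariate densities, Donoho (1988) gives nonparametric lower confidence bounds on the number of modes. In higher dimensions, one commonly studies a smoothed density (Genovese et al., 2016) or compares a peak with a sup-norm confidence band (Fasy et al., 2014). A band cannot shrink faster than the pointwise rate, and our test passes this limit. We know of no earlier minimax result on the existence of modes of a Wigner function.

Section 2 collects the properties of the model that we need. Section 3 constructs the test and gives its detection rate. Section 4 contains the lower bounds. All proofs are in the appendices.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $B_r$ for the open disc of radius $r$ about the origin. Points of the plane are $b=(q,p)$, and $J(q,p)=(p,-q)$. We set $\theta=(\cos\phi,\sin\phi)$, $\Theta=(\cos\Phi,\sin\Phi)$ and $\hat f(\xi)=\int e^{-i\xi\cdot b}f(b)\,db$. The symbol $\lesssim$ hides a constant that may depend on fixed parameters such as $s,A,\alpha$.

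## 2 Homodyne tomography as an inverse problem

The precise meaning of (1.1) is
$$\mathbb E_\rho[e^{-itY}\mid\Phi=\phi]=\hat W_\rho(t\theta).\tag{2.1}$$
For integrable $W_\rho$, the conditional density $f_\rho(y|\phi)$ of $Y$ is thus the Radon transform $RW_\rho(y,\phi)$, the integral of $W_\rho$ over the line $\{b\cdot\theta=y\}$.

We use the following standard facts (Folland, 1989, Chapters 1 and 2). The map $T\mapsto W_T$ is a linear bijection from the Hilbert–Schmidt operators onto $L^2(\mathbb R^2)$, and $T$ is self-adjoint if and only if $W_T$ is real. If $W_T$ is a Schwartz function, then $T$ is trace class with trace $\int W_T$. The Wigner function of a state is bounded and continuous. The coherent states $e_z(x)=\pi^{-1/4}\exp(iz_2x-(x-z_1)^2/2)$, $z\in\mathbb R^2$, satisfy
$$\frac1{2\pi}\int|e_z\rangle\langle e_z|\,dz=I,\qquad |\langle e_{z'}|Te_z\rangle|=2\Big|\int W_T(b)\,e^{-|b-(z+z')/2|^2+iJ(z-z')\cdot b}\,db\Big|.\tag{2.2}$$
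The Wigner function of $|e_z\rangle\langle e_z|$ is $\pi^{-1}e^{-|b-z|^2}$. The Husimi function $H_\rho(z)=\langle e_z|\rho e_z\rangle/(2\pi)$ is a probability density and equals $W_\rho*\pi^{-1}e^{-|\cdot|^2}$.

The power of tests will be studied on the classes
$$\mathcal Q(s,A)=\{\rho:\ \mathbb E_\rho|Y|^s\le A\},\qquad s,A>0.$$
Since $\mathbb E_\rho Y^2$ is the mean photon number plus $1/2$, the case $s=2$ is the usual energy constraint.

The first lemma bounds the high frequencies of $W_\rho$ by an observable tail probability. Let $\zeta\sim\mathcal N(0,1/2)$ be independent of the data, and put
$$V_\rho(b)=e^{-|b|^2}W_\rho(b),\qquad \tau_\lambda(y)=\mathbb P(|y+\zeta|>\lambda/4).$$

**Lemma 2.1.** *For every state and every $\lambda\ge0$,*
$$(2\pi)^{-2}\int_{|\xi|>\lambda}|\hat V_\rho(\xi)|\,d\xi\le\mathbb E_\rho\tau_\lambda(Y).$$

In particular, Wigner functions from $\mathcal Q(s,A)$ have local Hölder smoothness $s$. The second lemma controls the noise level.

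**Lemma 2.2.** *For every state, $\int_0^\pi\|f_\rho(\cdot|\phi)\|_\infty^2\,d\phi\lesssim1$. If $\rho\in\mathcal Q(s,A)$ and $L\ge1$, then*
$$\|f_\rho(\cdot|\phi)\|_\infty\lesssim\int_0^L\langle t\rangle^{-s}dt+\Lambda(\phi)$$
*for a function $\Lambda$ with $\|\Lambda\|_{L^2[0,\pi]}\lesssim L^{-s}$.*

## 3 A multiscale test for the existence of a mode

### 3.1 Multiscale inference

The test region is $D=B_3$. We measure the height of a hill by
$$\Delta(f)=\min_{|b|\le1}f(b)-\max_{2\le|b|\le3}f(b)$$
and consider
$$H_0:\ W_\rho\text{ has no local maximum in }D\qquad\text{versus}\qquad H_1(\varepsilon):\ \rho\in\mathcal Q(s,A),\ \Delta(W_\rho)\ge\varepsilon.$$
The null hypothesis carries no moment or smoothness assumption. It implies that
$$\max_{|b|\le t}W_\rho(b)=\max_{|b|=t}W_\rho(b)\qquad\text{for all }0<t<3.\tag{3.1}$$

Instead of bounding $W_\rho$ at every point, we bound its average along every possible ridge. Let $\mathcal M$ be the set of probability measures on $\bar D$ that give mass at most $2r$ to every disc of radius $r$, for all $r>0$.

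Let $I_0=\{|\xi|\le1\}$ and $I_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$. For a probability measure $\mu$ on $\bar D$, define
$$\tilde\mu(\xi)=\int e^{|b|^2+i\xi\cdot b}\,d\mu(b),\qquad \Psi_{j,\mu}=(\mathbf 1_{I_j}\tilde\mu)*\frac{e^{-|\cdot|^2/4}}{4\pi},$$
and the real-valued function
$$k_{j,\mu}(y,\phi)=\frac1{4\pi}\int_{\mathbb R}|t|\,e^{-ity}\,\Psi_{j,\mu}(t\theta)\,dt.$$

**Lemma 3.1.** *For every state,*
$$\mathbb E_\rho k_{j,\mu}=(2\pi)^{-2}\int_{I_j}\hat V_\rho\,\tilde\mu,\qquad\sum_{j\ge0}\mathbb E_\rho k_{j,\mu}=\int W_\rho\,d\mu.$$
*Moreover,*

*(i) $\|k_{j,\mu}\|_\infty\lesssim4^j$ and $\mathbb E_\rho k_{j,\mu}^2\lesssim8^j$;*

*(ii) if $\mu\in\mathcal M$ and $\rho\in\mathcal Q(s,A)$, then $\mathbb E_\rho k_{j,\mu}^2\lesssim4^jm_j$, where $m_j=\int_0^{2^{j/2}}\langle t\rangle^{-s}dt$.*

The number of ridges of width $2^{-j}$ is exponential in $2^j$, so a direct union bound would cancel the gain in (ii). However, Lemma 2.1 is an $L^1$ bound on the Fourier side. It therefore suffices to approximate ridges in the distance
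$$d_n(\mu,\mu')=\sup_{|\xi|\le n}|\tilde\mu(\xi)-\tilde\mu'(\xi)|,$$
in which there are far fewer of them. The next lemma is an instance of Maurey's empirical method, whose use for Fourier measurements is known from Rudelson and Vershynin (2008). Let $n\ge2$ and $j_n=\lfloor\log_2n\rfloor$.

**Lemma 3.2.** *There is a set $\mathcal N_0$ of $O(n^4)$ Dirac measures on $\bar D$ such that every Dirac measure on $\bar D$ is within $d_n$-distance $1/(4n)$ of $\mathcal N_0$. For $1\le l\le j_n$, the space $(\mathcal M,d_n)$ has a $2^{-l}$-net $\mathcal N_l\subset\mathcal M$ with $\log|\mathcal N_l|\lesssim4^l\log^2n$.*

### 3.2 Construction of the test

For $0\le l\le j_n$, let $\mathcal K_l=\{k_{j,\mu}:0\le j\le j_n,\ \mu\in\mathcal N_l\}$. Add the functions $\tau_{2^j}$, $0\le j\le j_n$, to $\mathcal K_0$. Write $\bar k$ and $\operatorname{var}_n(k)$ for the sample mean and the unbiased sample variance of the $k(Y_i,\Phi_i)$. For $\alpha\in(0,1)$, put
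$$x_l=\log\frac{4n(j_n+1)|\mathcal K_l|}{\alpha},\qquad r_l(k)=\sqrt{\frac{2x_l\operatorname{var}_n(k)}n}+\frac{10\|k\|_\infty x_l}n,$$
and define
$$\mathcal C_n=\big\{\text{states }\rho':\ |\mathbb E_{\rho'}k-\bar k|<r_l(k)\text{ for all }0\le l\le j_n,\ k\in\mathcal K_l\big\}.$$
**The test rejects $H_0$ if no state in $\mathcal C_n$ satisfies (3.1).** The strict inequalities make this event measurable.

### 3.3 Asymptotic properties

Let $\kappa(s)=2s/(3s+5)$ for $s\le1$ and $\kappa(s)=(2s+1)/(4s+8)$ for $s\ge1$. This agrees with the minimum in the abstract. Put
$$\varepsilon_n(s)=n^{-\kappa(s)}(\log n)^{1/2}\quad(s\ne1),\qquad\varepsilon_n(1)=n^{-1/4}(\log n)^{7/4}.$$

**Theorem 3.3.** *For every state and every $n\ge2$, $\mathbb P_\rho(\rho\in\mathcal C_n)\ge1-\alpha/n$. Furthermore, there are $C$ and $n_0$, depending only on $s,A,\alpha$, with the following property. If $\rho\in\mathcal Q(s,A)$ and $n\ge n_0$, then with probability at least $1-2/n$ all $\rho'\in\mathcal C_n$ satisfy*
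$$\sup_{\mu\in\mathcal M}\Big|\int(W_{\rho'}-W_\rho)\,d\mu\Big|\le C\varepsilon_n(s)\tag{3.2}$$
*and*
$$\sup_{\bar D}|W_{\rho'}-W_\rho|\le C\Big(\frac{\log n}n\Big)^{s/(2s+3)}.\tag{3.3}$$

**Theorem 3.4.** *For every $n\ge2$ and every state satisfying $H_0$, the test rejects with probability at most $\alpha$. With $C$ and $n_0$ as above and $n\ge n_0$, it rejects with probability at least $1-2/n$ under every state in $H_1(3C\varepsilon_n(s))$.*

## 4 Optimality of the detection rate

**Theorem 4.1.** *For every $s>0$ there is an $A_0(s)$ such that the following holds for all $A\ge A_0(s)$ and $\kappa>\kappa(s)$. Let $\psi_n$ be tests of level $\alpha$ on the states in $\mathcal Q(s,A)$ that satisfy $H_0$. Then*
$$\limsup_{n\to\infty}\ \inf_{\rho\in H_1(n^{-\kappa})}\mathbb E_\rho\psi_n\le\alpha.$$

The alternative in the proof is an exact paraboloid on $D$. The Wigner functions under the null are nonnegative and have no critical point in $D$. The theorem also shows that knowing $s$ and $A$, and imposing them under the null, does not improve the exponent.

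The next result shows that the exponent in (3.3) cannot be improved, even at one point.

**Proposition 4.2.** *Let $A\ge A_0(s)$, $b_0\in D$ and $\kappa>s/(2s+3)$. All estimators $T_n$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{\rho\in\mathcal Q(s,A)}\mathbb P_\rho\big(|T_n-W_\rho(b_0)|\ge n^{-\kappa}/2\big)\ge\tfrac12.$$

Since $\kappa(s)>s/(2s+3)$ for all $s>0$, a hill can be certified when its height is polynomially smaller than the pointwise estimation error.

**Remark 4.3.** The gain does not follow from Hölder smoothness. For small $\varepsilon$, the mode-free functions $f_\gamma$ of Appendix C.3 are probability densities with $s$-Hölder norm $O(1+\varepsilon h^{-s})$. By Lemma C.5, they are indistinguishable from a hill of height $3\varepsilon$ if $n\varepsilon^2h^3\log^2(1/h)\to0$. On a large Hölder ball of ordinary densities, no exponent above $s/(2s+3)$ is therefore possible. Without a smoothness bound, one can let $h\to0$ with $\varepsilon$ fixed, and no test has power above its level at this hill.

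The results determine the minimax exponent, but not the exact logarithmic factor. The nets $\mathcal N_l$ are very large, and we make no claim that the test is practical to compute.

## A Proofs related to the Wigner function and the local statistics

Let $Z\sim H_\rho$ be independent of $\Theta$. Since $\hat H_\rho=\hat W_\rho e^{-|\xi|^2/4}$, (2.1) shows that $Z\cdot\Theta$ has the law of $Y+\zeta$. Hence $\mathbb E|Z|^s\,\mathbb E|\cos\Phi|^s=\mathbb E|Y+\zeta|^s$, and $\mathbb E\langle Z\rangle^s\lesssim1$ on $\mathcal Q(s,A)$.

**Proof of Lemma 2.1.** Take $z'=-z$ in (2.2). Because $\rho\ge0$, the Cauchy–Schwarz inequality gives
$$|\hat V_\rho(-2Jz)|=\tfrac12|\langle e_{-z}|\rho e_z\rangle|\le\pi\sqrt{H_\rho(z)H_\rho(-z)}.$$
Integration yields $\int_{|\xi|>\lambda}|\hat V_\rho|\le4\pi\,\mathbb P(|Z|>\lambda/2)$. As $\mathbb P(|\cos\Phi|\ge1/2)=2/3$, we have $\mathbb P(|Z|>\lambda/2)\le\frac32\mathbb P(|Z\cdot\Theta|>\lambda/4)=\frac32\mathbb E_\rho\tau_\lambda(Y)$. ∎

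**Proof of Lemma 2.2.** Let $\mathcal U_\phi=\exp(-i\phi(x^2-\partial_x^2)/2)$. If $\rho=\sum_m\lambda_m|\psi_m\rangle\langle\psi_m|$, then $f_\rho(\cdot|\phi)=\sum_m\lambda_m|\mathcal U_\phi\psi_m|^2$. Mehler's formula gives $\|\mathcal U_\phi\|_{L^1\to L^\infty}\le(2\pi|\sin\phi|)^{-1/2}$. Theorem 1.2 of Keel and Tao (1998), applied on both halves of $[0,\pi]$, then gives the Strichartz estimate
$$\Big(\int_0^\pi\|\mathcal U_\phi\psi\|_\infty^4\,d\phi\Big)^{1/2}\lesssim\|\psi\|_2^2.\tag{A.1}$$
The first claim follows by Minkowski's inequality.

For the second, put $F_m(z)=\langle e_z|\psi_m\rangle$, so that $\sum_m\lambda_m|F_m|^2=2\pi H_\rho$. Write $\psi_m=\psi_m'+\psi_m''$ with $\psi_m'=(2\pi)^{-1}\int_{|z|\le L}F_m(z)e_z\,dz$. Since $|\mathcal U_\phi e_z(y)|^2=\pi^{-1/2}e^{-(y-z\cdot\theta)^2}$,
$$|\mathcal U_\phi\psi_m'(y)|^2\lesssim\int\langle z\rangle^s|F_m(z)|^2dz\int_{|z|\le L}\langle z\rangle^{-s}e^{-(y-z\cdot\theta)^2}dz.$$
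The last integral is $\lesssim\int_0^L\langle t\rangle^{-s}dt$. Summing with weights $\lambda_m$ gives the first term of the bound.

Set $\Lambda(\phi)=\sum_m\lambda_m\|\mathcal U_\phi\psi_m''\|_\infty^2$. By (2.2), $\|\psi_m''\|_2^2\le(2\pi)^{-1}\int_{|z|>L}|F_m|^2$. Thus (A.1) gives $\|\Lambda\|_2\lesssim\mathbb P(|Z|>L)\lesssim L^{-s}$. ∎

**Proof of Lemma 3.1.** We drop the indices of $k$ and $\Psi$. By (2.1) and polar coordinates, $\mathbb E_\rho k=(2\pi)^{-2}\int\hat W_\rho\Psi$. The first identity follows from $\hat V_\rho=\hat W_\rho*e^{-|\cdot|^2/4}/(4\pi)$. The second is Fourier inversion, which is valid by Lemma 2.1.

We have $|\Psi(\xi)|\le e^9\exp(-(|\xi|-2^j)_+^2/4)$. Hence $\|k\|_\infty\lesssim4^j$ and, by Plancherel's identity,
$$N(\phi):=\int k(y,\phi)^2dy=\frac1{8\pi}\int t^2|\Psi(t\theta)|^2dt\lesssim8^j.$$
As $\mathbb E_\rho k^2\le\int_0^\pi\|f_\rho(\cdot|\phi)\|_\infty N(\phi)\,d\phi$, part (i) follows from Lemma 2.2.

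For $\mu\in\mathcal M$ and $\lambda=2^j$,
$$\int_{I_j}|\tilde\mu|^2\lesssim\int e^{-|\xi|^2/\lambda^2}|\tilde\mu(\xi)|^2d\xi\lesssim\lambda^2\iint e^{-\lambda^2|b-b'|^2/4}\,d\mu(b)\,d\mu(b')\lesssim\lambda.$$
Jensen's inequality for the convolution gives $\|N\|_1\lesssim\int|\xi||\Psi|^2\lesssim\lambda^2$, and so $\|N\|_2\lesssim\lambda^{5/2}$. Lemma 2.2 with $L=\lambda^{1/2}$ yields $\mathbb E_\rho k^2\lesssim\lambda^2m_j+\lambda^{(5-s)/2}$. Since $m_j\gtrsim\lambda^{(1-s)/2}$, this proves (ii). ∎

**Proof of Lemma 3.2.** For $|\xi|\le n$, the function $b\mapsto e^{|b|^2+i\xi\cdot b}$ has Lipschitz constant $O(n)$ on $\bar D$. A grid of mesh $cn^{-2}$, with $c$ small, therefore gives $\mathcal N_0$.

Let $\delta=2^{-l}\ge1/n$ and $\mu\in\mathcal M$. Let $\mu_m$ be the empirical measure of $m=\lceil C\delta^{-2}\log n\rceil$ independent draws from $\mu$. Both $\tilde\mu$ and $\tilde\mu_m$ are $3e^9$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $c/n$ in $\{|\xi|\le n\}$. For large $C$, it shows that $d_n(\mu,\mu_m)\le\delta/4$ with positive probability. Rounding the atoms to the grid of $\mathcal N_0$ costs at most $\delta/4$.

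Thus $\mathcal M$ is covered by $|\mathcal N_0|^m$ balls of radius $\delta/2$. Choose one element of $\mathcal M$ from each ball that meets $\mathcal M$. ∎

## B Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). For i.i.d. variables in an interval of length $B$, with probability at least $1-4e^{-x}$, the sample mean differs from the expectation by at most
$$\sqrt{2x\operatorname{var}_n/n}+7Bx/(3(n-1)).$$
Taking $B=2\|k\|_\infty$ and a union bound proves the coverage claim.

Now let $\rho\in\mathcal Q(s,A)$ and $\ell=\log n$. We have $x_0\lesssim\ell$ and $x_l\lesssim4^l\ell^2$. Bernstein's inequality for $k^2$ shows that $\operatorname{var}_n(k)\le4\mathbb E_\rho k^2+2\|k\|_\infty^2x_l/n$ with probability at least $1-e^{-x_l}$. With probability at least $1-2/n$, all these bounds hold and $\rho\in\mathcal C_n$. On this event, every $\rho'\in\mathcal C_n$ satisfies
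$$|\mathbb E_{\rho'}k-\mathbb E_\rho k|\lesssim\sqrt{x_l\,\mathbb E_\rho k^2/n}+\|k\|_\infty x_l/n,\qquad k\in\mathcal K_l.\tag{B.1}$$
Put $D_j(\mu)=\mathbb E_{\rho'}k_{j,\mu}-\mathbb E_\rho k_{j,\mu}$.

*High frequencies.* Markov's inequality gives $\mathbb E_\rho\tau_{2^j}^2\le\mathbb E_\rho\tau_{2^j}\lesssim2^{-js}$. By (B.1), $\mathbb E_{\rho'}\tau_{2^j}\lesssim2^{-js}+\ell/n$. Applying Lemma 2.1 to both states, we obtain for $j\le j_n$
$$\int_{|\xi|>2^j}|\hat V_{\rho'}-\hat V_\rho|\lesssim2^{-js}+\ell/n.\tag{B.2}$$
Therefore every probability measure $\mu$ on $\bar D$ satisfies
$$\Big|\int(W_{\rho'}-W_\rho)\,d\mu\Big|\lesssim\sum_{i\le j}|D_i(\mu)|+2^{-js}+\ell/n.\tag{B.3}$$

*Low frequencies.* Such a $\mu$ is within distance $1/n$ of a convex combination of elements of $\mathcal N_0$. Also, $D_j$ is linear in $\mu$, and $\int|\hat V_{\rho'}-\hat V_\rho|\lesssim1$. Lemma 3.1(i) and (B.1) give
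$$|D_j(\mu)|\lesssim\sqrt{8^j\ell/n}\qquad\text{if }2^j\le n/\ell.\tag{B.4}$$
Taking Dirac measures and $2^j\asymp(n/\ell)^{1/(2s+3)}$ in (B.3) proves (3.3).

*Intermediate frequencies.* Let $\mu\in\mathcal M$ and $u_j=2^j\ell\sqrt{m_j/n}$. Let $j_1$ be the largest $j$ with $u_j\le2^{-js}$. For large $n$, we have $1\le j_1\le j_n$ and $2^{-j_1s}\asymp u_{j_1}\gtrsim\ell/n$.

Fix $1\le j\le j_1$ and $\delta=2^{-l}$ with $1\le l\le j_n$. Replace $\mu$ by its nearest point in $\mathcal N_l$. The replacement error is controlled by (B.2), and the remaining term by (B.1) and Lemma 3.1. This gives
$$|D_j(\mu)|\lesssim\delta2^{-js}+u_j/\delta+(u_j/\delta)^2.$$
The number $(2^{js}u_j)^{1/2}$ lies between $cn^{-1/4}$ and $1$, so we may choose $\delta$ of this order. Then $|D_j(\mu)|\lesssim(2^{-js}u_j)^{1/2}$. Together with (B.3) and (B.4), we find for any $0\le j_0<j_1$
$$\Big|\int(W_{\rho'}-W_\rho)\,d\mu\Big|\lesssim\sqrt{8^{j_0}\ell/n}+\sum_{j_0<j\le j_1}(2^{-js}u_j)^{1/2}.$$

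- If $s>1$, then $2^{-js}u_j\asymp2^{j(1-s)}\ell/\sqrt n$ and $2^{j_1}\asymp(n/\ell^2)^{1/(2s+2)}$. Choose $2^{j_0}\asymp n^{1/(2s+4)}$. Both terms are $\lesssim\ell^{1/2}n^{-(2s+1)/(4s+8)}$.
- If $s<1$, then $u_j\asymp2^{j(5-s)/4}\ell/\sqrt n$, and the summands grow geometrically. With $j_0=0$, the bound is $\lesssim2^{-j_1s}\asymp(\ell^2/n)^{2s/(3s+5)}\le\varepsilon_n(s)$.
- If $s=1$, take $j_0=0$. There are $O(\ell)$ summands, each $\lesssim\ell^{3/4}n^{-1/4}$.

This proves (3.2). ∎

**Proof of Theorem 3.4.** Under $H_0$, a rejection implies $\rho\notin\mathcal C_n$. This gives the level.

For the power, work on the event where (3.2) holds, and suppose that some $\rho'\in\mathcal C_n$ satisfies (3.1). For $2<t<3$, let $b(t)$ be the maximizer of $W_{\rho'}$ on $\{|b|=t\}$ with the smallest angle in $[0,2\pi]$. This angle is lower semicontinuous in $t$, hence measurable. Let $\mu_1$ be the image of Lebesgue measure on $(2,3)$ under $b(\cdot)$, and let $\mu_0$ be uniform on $[0,1]\times\{0\}$.

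On a disc of radius $r$, the norm varies by at most $2r$. Hence $\mu_0,\mu_1\in\mathcal M$. By (3.1), $\int W_{\rho'}\,d\mu_0\le\int W_{\rho'}\,d\mu_1$, and so
$$\Delta(W_\rho)\le\int W_\rho\,d\mu_0-\int W_\rho\,d\mu_1\le2C\varepsilon_n(s).$$
This is impossible under $H_1(3C\varepsilon_n(s))$. ∎

## C Proofs of Theorem 4.1 and Proposition 4.2

### C.1 Perturbing a state

As in Butucea et al. (2007), a state with polynomial tails is used to absorb perturbations. We call $w$ a *weight* if it is a probability density on $\mathbb R^2$ proportional to
$$\langle\xi\rangle^{-2-\sigma}\quad(\sigma>s)\qquad\text{or}\qquad\langle\xi_1\rangle^{-2}\langle\xi_2\rangle^{-1-\sigma}\quad(s<\sigma<1).$$
A weight is even and has a finite moment of order $s$. It satisfies $w(2\xi)\le w(\xi)$ and $w(\xi+\xi')\lesssim w(\xi)\langle\xi'\rangle^N$ for some $N$.

Let $\mathcal G$ be the set of real $g\in C_c^\infty(B_5)$ with $\int g=0$, and let $T_g$ be the operator with Wigner function $g$. Define
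$$\|g\|_w=\sup_\xi\frac{|\hat g(\xi)|}{w(\xi)},\qquad\rho_w=\int w(Jz)\,|e_z\rangle\langle e_z|\,dz.$$
Fourier inversion gives $\|g\|_\infty\le\|g\|_w$.

**Lemma C.1.** *There is a constant $C_w$ such that $\pm T_g\le C_w\|g\|_w\,\rho_w$ for all $g\in\mathcal G$.*

*Proof.* Put $m=(z+z')/2$, and let $\chi_0\in C_c^\infty$ equal one on $B_5$. For every $r$, the Fourier transform of $\chi_0e^{-|\cdot-m|^2}$ is $O(\langle m\rangle^{-r}\langle\xi\rangle^{-r})$. Convolving it with $\hat g$ and using (2.2) gives
$$|\langle e_{z'}|T_ge_z\rangle|\lesssim\|g\|_w\langle m\rangle^{-N-3}w(J(z-z')).$$
Since $z-z'=2z-2m=2m-2z'$, this is $\lesssim\|g\|_w\langle z+z'\rangle^{-3}\sqrt{w(Jz)w(Jz')}$. Expand $\psi$ in coherent states and apply Schur's test to the kernel $\langle z+z'\rangle^{-3}$. The result is
$$|\langle\psi|T_g\psi\rangle|\lesssim\|g\|_w\int w(Jz)|\langle e_z|\psi\rangle|^2dz=\|g\|_w\langle\psi|\rho_w\psi\rangle.\qquad∎$$

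Fix a radial $\chi\in C_c^\infty(B_4)$ with $\chi=1$ on $\bar D$, and a smooth radial probability density $\chi_1$ supported in $\{3<|b|<4\}$. For smooth $f$, put
$$\mathcal Lf=-\chi\,(f-f(0))+\chi_1\int\chi\,(f-f(0)).$$
Then $\mathcal Lf\in\mathcal G$, and $f+\mathcal Lf$ is constant on $\bar D$.

**Lemma C.2.** *There is an $A_0(s)$ with the following property. Let $w$ be a weight. Let $S\ge0$ be the Wigner function of a state, smooth on $B_6$, with $\int|b|^sS<\infty$. Then there are $c_*>0$ and a function $W_*$, constant on $\bar D$, such that for all $g\in\mathcal G$ with $\|g\|_w\le c_*$,*

*(i) $W_*+g$ is the Wigner function of a state in $\mathcal Q(s,A_0(s))$;*

*(ii) $W_*+g\ge c_*(\mathbf 1_{B_6}+S)$.*

*If $w$ is radial and $S=\pi^{-1}e^{-|b|^2}$, then $W_*$ is radial and smooth, and $W_*$ and all its derivatives are $O(\langle b\rangle^{-2})$.*

*Proof.* Let $w_0$ be the radial weight with $\sigma=s+1$. For $L\ge1$, let $\rho_L$ be the mixture of coherent states with mixing density $L^{-2}w_0(z/L)$. Then $\rho_L\ge L^{-2}\rho_{w_0}$. Its Wigner function $W_L$ is positive and is $\gtrsim L^{-2}$ on $B_6$. Each derivative of $W_L$ of positive order is $O(L^{-3})$. For $0<t\le1/4$, set
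$$f=(1-2t)W_L+tW_{\rho_w}+tS,\qquad W_*=f+\mathcal Lf.$$
We have $\|\mathcal Lf\|_{w_0}\le CL^{-3}+C't$, where $C$ depends only on $s$. Choose first $L=L(s)$ large and then $t$ small. By Lemma C.1, we can arrange that
$$\pm T_{\mathcal Lf}\le\rho_L/4,\qquad|\mathcal Lf|\le W_L/8,\qquad t\int|b|^s(W_{\rho_w}+S)\le1.$$
For small $c_*$, we also have $\pm T_g\le t\rho_w$ and $|g|\le W_L/8$. The operator belonging to $W_*+g$ is then positive and has trace one. Moreover,
$$W_L/4+tS\le W_*+g\le2W_L+t(W_{\rho_w}+S).$$
After decreasing $c_*$, this gives (ii). A nonnegative Wigner function $W$ satisfies $\mathbb E|Y|^s\le\int|b|^sW$, so (i) holds with $A_0(s)=1+2\int|b|^sW_L$. The last claim follows from the formula for $W_*$. ∎

The alternative will be
$$f_1=W_*+\varepsilon\,\mathcal L(|\cdot|^2).$$
On $\bar D$, it equals a constant minus $\varepsilon|b|^2$, so $\Delta(f_1)=3\varepsilon$. By Lemma C.2, it belongs to a state in $H_1(\varepsilon)$ for all small $\varepsilon$.

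### C.2 A ridge that removes the mode

Choose an even $\varphi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with
$$\int\varphi=0,\quad\varphi(0)=1,\quad\varphi'<0\text{ on }(0,\tfrac12],\quad\varphi(\tfrac12)=0,\quad\varphi\le0\text{ on }[\tfrac12,1].$$
There is a $c_0>0$ with $|\varphi'|\ge c_0$ on $\{0<\varphi<1/2\}$. Fix $K>\max(3,3/c_0)$, and then $c_1\in(0,1)$ with $Kc_1^2\|\varphi''\|_\infty<2$. Let $U$ have a smooth even density supported in $[-1,1]$. For small $h>0$, put
$$a(q)=K\chi(q,0)\,\mathbb E(q+c_1hU)_+^2.$$
This function is supported in $[-h,4]$, and $|a^{(r)}|\lesssim h^{-(r-2)_+}$. On $[-3,3]$, Jensen's inequality gives $a(q)\ge Kq_+^2$ and $a'(q)\ge2Kq_+$. Also $a'(0)>0$, and $0\le a(q)\le Kc_1^2h^2$ for $q\le0$.

For a smooth $\gamma$ with $|\gamma'|\le1/4$ and $\gamma=0$ on $(-\infty,h]$, define
$$G_\gamma(q,p)=a(q)\,\varphi\Big(\frac{p-\gamma(q)}h\Big),\qquad f_\gamma=f_1+\varepsilon G_\gamma.$$
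Note that $G_\gamma\in\mathcal G$.

**Lemma C.3.** *The function $f_\gamma$ has no critical point in $D$.*

*Proof.* It suffices to consider $F=-q^2-p^2+G_\gamma$. Write $u=(p-\gamma(q))/h$.

If $q\le0$, then $F(q,\cdot)$ is even and, by the choice of $c_1$, strictly concave. A critical point would have $p=0$, where $\partial_qF=-2q+a'(q)>0$.

Let $q>0$. If $|u|\ge1$, then $\nabla F=-2(q,p)\ne0$. Suppose that $|u|<1$. Either $q\le h$ and $\gamma'(q)=0$, or $q>h$ and $|p|\le5q/4$. In both cases $|2p\gamma'(q)|\le q$. We compute
$$(\partial_q+\gamma'\partial_p)F=-2q-2p\gamma'+a'(q)\varphi(u),\qquad\partial_pF=-2p+a(q)\varphi'(u)/h.$$
The first expression is at most $-q$ if $\varphi(u)\le0$, and at least $(K-3)q$ if $\varphi(u)\ge1/2$.

It remains to treat $0<\varphi(u)<1/2$. If $q\le h$, then $p=hu$, and both terms of $\partial_pF$ have the sign of $-u\ne0$. If $q>h$, then $|a(q)\varphi'(u)|/h\ge Kc_0q>2|p|$. In either case $\partial_pF\ne0$. ∎

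### C.3 Irregular ridges

Here $w$ is the radial weight and $S=\pi^{-1}e^{-|b|^2}$. We use a smooth version of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Such paths served as priors for detection problems in Arias-Castro et al. (2008). Here they must also preserve positivity of the operator.

Let $h=2^{-M}$. Let $\beta$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. With independent copies $U_{jk}$ of $U$, put
$$\gamma(q)=\frac{c_2}{M+1}\sum_{j=0}^M2^{-j}\sum_{k\ge2}U_{jk}\,\beta(2^jq-k).$$
For a small constant $c_2$, this path meets the conditions of Appendix C.2. Also $|\gamma^{(r)}|\lesssim h^{1-r}$ for $r\ge1$. The path has the following property.

**(U)** *If $4h\le d\le q\le4$, some $U_{jk}$ enters $\gamma(q)$ with a coefficient $\gtrsim d/M$ and enters no $\gamma(q')$ with $|q'-q|\ge d$.*

To see this, take $2^{-j}\in[d/4,d/2)$ and let $k$ be an integer nearest to $2^jq$.

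**Lemma C.4.** *For every $\eta>0$, $\mathbb P(\|G_\gamma\|_w\le h^{-\sigma-1/2-\eta})\to1$ as $h\to0$.*

*Proof.* Fix $\nu>0$ with $\nu(3+\sigma)<\eta$. The derivatives of $G_\gamma$ of order $r$ are $O(h^{-r})$, so $|\hat G_\gamma(\xi)|\lesssim(h|\xi|)^{-r}$ for every $r$. Hence $|\hat G_\gamma|/w\lesssim1$ on $\{|\xi|\ge h^{-1-\nu}\}$. It now suffices to show that, with probability tending to one,
$$\sup_{|\xi|\le h^{-1-\nu}}|\hat G_\gamma(\xi)|\lesssim h^{3/2-\nu}.\tag{C.1}$$
We have
$$\hat G_\gamma(\xi)=h\hat\varphi(h\xi_2)X(\xi),\qquad X(\xi)=\int a(q)e^{-i\xi_1q-i\xi_2\gamma(q)}dq.$$
We bound the moments of $X$ by the method of Kahane (1985). As $\hat\varphi(0)=0$, we may assume $\xi_2\ne0$. Put $d=h^{-\nu}\max(h,1/|\xi_2|)$. Expand $\mathbb E|X|^{2r}$ as an integral over $q_1,\dots,q_{2r}\in[-h,4]$, and set $q_0=0$. Join two of these points if their distance is less than $d$.

Suppose that some $q_i$ with $i\ge1$ is isolated. Then $q_i\ge d$, and we can integrate out the variable provided by (U). The characteristic function of $U$ decays faster than any power, and $|\xi_2|d/M\ge h^{-\nu}/M$. Such tuples therefore contribute $O(h^r)$.

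For the other tuples, at most $r$ components do not contain $q_0$. These tuples have volume $O(d^r)$. Thus $\mathbb E|X|^{2r}\lesssim d^r$.

Since $|\hat\varphi(t)|\lesssim\min(1,|t|)$, we have $h|\hat\varphi(h\xi_2)|\sqrt d\lesssim h^{(3-\nu)/2}$. Markov's inequality gives $\mathbb P(|\hat G_\gamma(\xi)|>h^{3/2-\nu})\lesssim h^{r\nu}$. The Lipschitz constant of $\hat G_\gamma$ is $O(1)$. For large $r$, a union bound over an $h^2$-net proves (C.1). ∎

By Lemma C.2(ii), there is an $\varepsilon_0>0$ such that $f_1$ and all $f_\gamma$ are probability densities for $\varepsilon\le\varepsilon_0$. Let $\mathsf P_1$ and $\mathsf P_\gamma$ be the corresponding laws of the sample in (1.1).

**Lemma C.5.** *If $\varepsilon\le\varepsilon_0$, $h\to0$ and $n\varepsilon^2h^3M^2\to0$, then $\chi^2(\mathbb E\mathsf P_\gamma,\mathsf P_1)\to0$.*

*Proof.* Define
$$\Gamma(g,g')=\frac1\pi\int_0^\pi\!\!\int\frac{Rg\;Rg'}{Rf_1}\,dy\,d\phi.$$
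With an independent copy $\tilde\gamma$ of $\gamma$,
$$1+\chi^2=\mathbb E\big(1+\varepsilon^2\Gamma(G_\gamma,G_{\tilde\gamma})\big)^n\le\mathbb E\exp\big(n\varepsilon^2|\Gamma(G_\gamma,G_{\tilde\gamma})|\big).\tag{C.2}$$
By Lemma C.2, $v=1/Rf_1$ is an even function of $y$ alone, and its $C^2$ norm on $[-5,5]$ is bounded uniformly in $\varepsilon$. Parametrize two points by the line $(y,\phi)$ through them and their positions $t,t'$ on it. Then $db\,db'=|t-t'|\,dt\,dt'\,dy\,d\phi$. For functions supported in $B_5$, this gives
$$\Gamma(g,g')=\frac1\pi\iint g(b)g'(b')\,\frac{v\big(b\cdot J(b-b')/|b-b'|\big)}{|b-b'|}\,db\,db'.\tag{C.3}$$
The kernel is $O(|b-b'|^{-1})$, and its mixed second derivatives are $O(|b-b'|^{-3})$.

Let $G_i$ be the restriction of $G_\gamma$ to $\{(i-1)h<q\le ih\}$, for $0\le i\le4/h$. It is bounded, has integral zero, and is supported within distance $2h$ of $b_i=(ih,\gamma(ih))$. Define $\tilde G_k$ and $\tilde b_k$ from $\tilde\gamma$ in the same way. Then
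$$|\Gamma(G_i,\tilde G_k)|\lesssim h^3\big(1+|b_i-\tilde b_k|/h\big)^{-3}.$$
For $|b_i-\tilde b_k|\le8h$, this follows from the size of the kernel. Otherwise it follows from the two vanishing integrals and the bound on the mixed derivatives.

The paths are Lipschitz, so $|b_i-\tilde b_k|\gtrsim|i-k|h+|\gamma(ih)-\tilde\gamma(ih)|$. Summing over $k$ and $i$ yields
$$|\Gamma(G_\gamma,G_{\tilde\gamma})|\lesssim h^3\sum_i\omega_i,\qquad\omega_i=\big(1+|\gamma(ih)-\tilde\gamma(ih)|/h\big)^{-2}.$$
Let $\mathcal F_i$ be generated by $\tilde\gamma$ and the restriction of $\gamma$ to $(-\infty,ih]$. For $i'\ge i+4$, apply (U) with $q=i'h$ and $d=(i'-i)h$. Given $\mathcal F_i$, the variable $\gamma(i'h)$ has a density bounded by $CM/d$. Hence $\mathbb E[\omega_{i'}|\mathcal F_i]\lesssim M/(i'-i)$, and
$$\mathbb E\Big[\sum_{i'\ge i}\omega_{i'}\,\Big|\,\mathcal F_i\Big]\le CM^2.$$
As in Khasminskii's lemma, ordering the indices and conditioning successively gives $\mathbb E(\sum_i\omega_i)^r\le r!\,(CM^2)^r$. The right side of (C.2) is therefore eventually at most $(1-C'n\varepsilon^2h^3M^2)^{-1}$, which tends to one. ∎

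**Proof of Theorem 4.1 for $s\ge1$.** Let $\varepsilon=n^{-\kappa}$, and choose a dyadic $h\asymp n^{-1/(2s+4)}$. Since $\kappa>\kappa(s)$, there is an $\eta>0$ with $\varepsilon\le h^{s+1/2+3\eta}$ for large $n$. Take $\sigma=s+\eta$.

By Lemma C.4, $\varepsilon\|G_\gamma\|_w\le h^\eta$ with probability tending to one. For these paths and large $n$, Lemmas C.2 and C.3 show that $f_\gamma$ belongs to a state in $\mathcal Q(s,A)$ that satisfies $H_0$. The rejection probability under $\mathbb E\mathsf P_\gamma$ is thus at most $\alpha+o(1)$. Since $n\varepsilon^2h^3M^2\lesssim h^{6\eta}M^2\to0$, Lemma C.5 gives the same bound under $\mathsf P_1$. ∎

### C.4 A straight ridge masked by squeezed states

**Proof of Theorem 4.1 for $s<1$.** Let $\varepsilon=n^{-\kappa}$ and $h=n^{-2/(3s+5)}$. Choose $\eta>0$ with $\varepsilon\le h^{s+2\eta}$ and $\sigma=s+\eta<1$. Apply Lemma C.2 with the product weight and
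$$S=c\sum_{m\ge1}2^{-m\sigma}S_m,\qquad S_m(q,p)=\pi^{-1}\exp\big(-(2^{-m}q-m)^2-4^mp^2\big),$$
where $c$ normalizes the mixture. Each $S_m$ is the Wigner function of a displaced squeezed state. The moment of order $s$ is finite because $\sum_m2^{-m\sigma}(m2^m)^s<\infty$. On $B_6$, the derivatives of $S_m$ of order $r$ are $O(2^{mr}e^{-m^2/2})$, so $S$ is smooth there.

Take $\gamma=0$ and write $G=G_\gamma$. Then $\hat G(\xi)=h\hat a(\xi_1)\hat\varphi(h\xi_2)$ with $|\hat a(\xi_1)|\lesssim\langle\xi_1\rangle^{-2}$. Hence $\varepsilon\|G\|_w\lesssim\varepsilon h^{-\sigma}\to0$. For large $n$, the function $f_1+\varepsilon G$ therefore belongs to a state in $\mathcal Q(s,A)$ that satisfies $H_0$.

Put $r=|\theta_1|+h$ and $\nu=(1-\sigma)/2$. On the support of $RG$, we have $|y|\le\min(4r,5)$. The function $RS_m(\cdot,\phi)$ is a normal density with mean $m2^m\theta_1$ and variance $(4^m\theta_1^2+4^{-m}\theta_2^2)/2$. If $r\le4^{-m}/m$, then $RS_m\gtrsim2^m$ on the support of $RG$. Taking the largest such $m$, Lemma C.2(ii) gives
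$$Rf_1\gtrsim2^{m(1-\sigma)}\gtrsim r^{-\nu}/\log n$$
on this support. If there is no such $m$, then $r>1/4$, and the final bound follows from $f_1\ge c_*\mathbf 1_{B_6}$.

Define $\Gamma$ as before, with the present $f_1$. Plancherel's identity, polar coordinates and the substitution $t=h\xi_2$ give
$$\begin{aligned}\Gamma(G,G)&\lesssim\log n\int\Big(\frac{|\xi_1|}{|\xi|}+h\Big)^\nu\,\frac{|\hat G(\xi)|^2}{|\xi|}\,d\xi\\&\lesssim h^{2+\nu}\log n\iint\Big(1+\Big|\frac{\xi_1}t\Big|\Big)^\nu\,\frac{|\hat\varphi(t)|^2}{\langle\xi_1\rangle^4\,|t|}\,dt\,d\xi_1.\end{aligned}$$
The last integral is finite because $\hat\varphi(0)=0$. Thus $n\varepsilon^2\Gamma(G,G)\lesssim h^{7\eta/2}\log n\to0$. The $\chi^2$-distance between the two laws of the sample is $(1+\varepsilon^2\Gamma(G,G))^n-1$, which tends to zero. ∎

### C.5 Estimation at a point

**Proof of Proposition 4.2.** Let $\varepsilon=n^{-\kappa}$ and $h=n^{-1/(2s+3)}$. Choose $\sigma>s$ with $\varepsilon h^{-\sigma}\to0$, and take $w$ and $W_*$ as in Appendix C.3. Fix a real $g_0\in C_c^\infty(B_1)$ with $g_0(0)=1$ and $\int g_0=0$, and put $g=\varepsilon g_0((\cdot-b_0)/h)$.

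Since $\|g\|_w\lesssim\varepsilon h^{-\sigma}$, both $W_*$ and $W_*+g$ belong to states in $\mathcal Q(s,A)$ for large $n$. Their values at $b_0$ differ by $\varepsilon$. Formula (C.3), with $W_*$ in place of $f_1$, gives $n\Gamma(g,g)\lesssim n\varepsilon^2h^3\to0$. Le Cam's two-point bound completes the proof. ∎
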